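# Norm Estimation Over Windows of Multiple Signals Using Max–Stable Distributions: Tight Space Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stream of tuples $(i,v)$ with $1\le i\le N$ and $v\in\{0\}\cup[1,M]$. Its dominant signal records the largest value seen for each $i$. The max–stable sketch of Stoev, Hadjieleftheriou, Kollios and Taqqu [22] estimates the $\ell_\alpha$–norm of this signal for any $\alpha>0$. We strengthen their theorem so that it applies to any window of at most $W$ most recent tuples, named at query time. The $\alpha$–th power of the norm can be estimated with relative error $\epsilon$, and failure probability $\delta$ per query, in
$$O\big((\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log W)\log(NM^\alpha)\big)$$
bits, random bits included. We prove a matching lower bound for small $\epsilon$, when $W\ge N$ and $N$ is polynomially large in $\epsilon^{-2}\log(1/\delta)\log(2M^\alpha)$. Already for distinct counting ($M=1$), this removes a factor $\log(1/\epsilon)\log\log N$ from the $\epsilon^{-2}$ term of the best previous bound known to us. We also treat windows of signals whose labeled tuples arrive out of order, losing at most a doubly logarithmic factor.

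## 1 Introduction

Consider an operator who wants to know how heavily a network would be loaded if all addresses transmitted at their peak rates together. This is the max–dominance norm of Cormode and Muthukrishnan [7]. A peak from last month may no longer matter, so the operator will also want the same figure for the last day, or for the time since an incident began. Maxima cannot be subtracted, and a summary of the entire history does not answer these questions.

Formally, we observe tuples $(i_1,v_1),(i_2,v_2),\dots$ in any order, where $i_u\in\{1,\dots,N\}$, $N\ge2$, and $v_u\in\{0\}\cup[1,M]$. For a set $I$ of positions, define its dominant signal and its *mass* by
$$f_I(i):=\max\{v_u: u\in I,\ i_u=i\},\qquad \lambda(I):=\sum_i f_I(i)^\alpha ,$$
where an empty maximum is zero. Mass is monotone and subadditive in $I$. A nonzero mass lies between $1$ and $\Lambda:=NM^\alpha$. After $t$ tuples, a query names a position $s\le t$ and asks for $\lambda_s:=\lambda([s,t])$. The stream and the query are fixed independently of the algorithm's random bits.

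We state errors for the mass, with $\epsilon\in(0,1)$ and $\delta\in(0,1/3]$. To obtain relative error $\epsilon$ for the norm $\lambda_s^{1/\alpha}$, replace $\epsilon$ by $\min(\alpha\epsilon,1)/2$. All implied constants in our results are absolute.

The main theorem of [22] concerns the single query $s=1$, for which that paper uses space $O(\epsilon^{-2}\log(1/\delta)\log(N/\delta)\log M)$. Later work showed that the right leading term for this query is $\epsilon^{-2}\log(1/\delta)$ bits [3, 18]. We determine what it costs to answer the other queries as well.

Let the stream have at most $T$ tuples, and let $R\ge2$. Our sketch uses
$$O\big((\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log T)\log R+\log N+\log\log\Lambda\big)\tag{1}$$
bits, and for each query it guarantees
$$\mathbb P\big\{|\hat\lambda_s-\lambda_s|\le\epsilon\max(\lambda_s,\lambda_1/R)\big\}\ge1-\delta\tag{2}$$
(Theorem 1). Both terms multiplying $\log R$ are necessary when $\epsilon\le1/24$ and $N,T$ are large enough (Theorem 3).

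Two choices of $R$ are of particular interest.

* For constant $R$, the term $\epsilon^{-2}\log(1/\delta)$ is the one already required for the whole stream. It now serves any window that carries a constant fraction of the mass.
* For $R=\Lambda$, any window is estimated with relative error $\epsilon$. This closes the gap left by Braverman et al. [4] for distinct counting over sliding windows, and extends the tight bound to weighted tuples and small $\delta$ (Corollaries 1 and 2).

Finally, suppose that each tuple is labeled with the index of one of $S$ signals, and that labels arrive in arbitrary order. We estimate the mass of the dominant signal of signals $s,\dots,S$ at an extra cost of at most a factor $\log\log S$ (Theorem 2).

## 2 Related Work

Pavan and Tirthapura [20] reduce the dominance norm to distinct counting by replacing an integer weight with that many distinct items. If time is ignored, this reduction and the algorithms of Błasiok [3] or Karayel [19] handle the whole stream in $O(\epsilon^{-2}\log(1/\delta)+\log\Lambda)$ bits. The first term is necessary by Jayram and Woodruff [18]. Cohen [6] gives compact weighted sketches based on rounded registers. None of these results concerns windows.

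Distinct counting over windows was studied by Datar et al. [9] and by Gibbons and Tirthapura [11], who attach timestamps to the entries of a sketch. The work closest to ours is by Braverman, Grigorescu, Lang, Woodruff and Zhou [4]. Building on exponential and smooth histograms [9, 5], they replace timestamps by references to a shared list of checkpoints. For constant $\delta$, windows of length $n$ and a universe of polynomial size, they prove the bounds
$$O\big(\epsilon^{-2}\log n\,\log(1/\epsilon)\log\log n+\epsilon^{-1}\log^2n\big)\quad\text{and}\quad\Omega\big(\epsilon^{-2}\log n+\epsilon^{-1}\log^2n\big).$$
For out–of–order arrivals, Cormode, Tirthapura and Xu [8] keep on the order of $\epsilon^{-2}\log(1/\delta)$ samples per scale, each with a full timestamp.

We also use shared checkpoints, but most of our registers refer to a very short list. The resulting bias is corrected with progressively fewer registers that refer to progressively longer lists. This telescoping is the principle of multilevel Monte Carlo [12]. It is related to the difference estimators of Woodruff and Zhou [23].

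Our use of bounded independence follows [2], and our use of expander walks follows [3]. The trie in Section 3.6 adapts the q–digest [21], in the eager form of [14]. The lower bound combines the geometric layouts of [9, 4] with the data processing approach of Hadar et al. [15].

## 3 The Windowed Max–Stable Sketch

In this section $\epsilon=2^{-J}$ is below a small absolute constant. We prove error $O(\epsilon)$ with failure probability $O(\delta)$. Rescaling the two parameters then gives the stated results.

### 3.1 Initial Construction

If the $Y(i)$ are independent standard exponential variables, then $Z(i)=Y(i)^{-1/\alpha}$ are standard $\alpha$–Fréchet. A register of [22] holds $\max_i f_I(i)Z(i)$. We will only ask whether this value reaches $2^{\ell/\alpha}$, for integers $\ell$.

Say that $(i,v)$ *hits* the register at *scale* $\ell$ if
$$Y(i)\le v^\alpha2^{-\ell}.$$
A set of tuples hits the register if one of its members does. A hit at one scale is also a hit at all lower scales. By max–stability, $I$ hits at scale $\ell$ with probability $1-\exp(-\lambda(I)2^{-\ell})$.

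To generate the $Y(i)$ from a short seed, let $n$ bound the number of distinct indices $i$ in the stream. Let $Q$ be the least power of two with $Q\ge n^2/\epsilon$. For $0\le z<Q$, let $\phi(z)$ be a multiple of $1/Q$ that exceeds $-\ln(1-z/Q)$ by between $1/Q$ and $3/Q$. For uniform $z$, the distribution function of $\phi(z)$ is within $3/Q$ of the exponential one.

Choose a universal hash function $g:\{1,\dots,N\}\to\mathbb F_Q$ and a uniformly random polynomial $\psi$ over $\mathbb F_Q$ of degree less than $12J$. Identifying $\mathbb F_Q$ with $\{0,\dots,Q-1\}$, put $Y(i):=\phi(\psi(g(i)))$. The seed $(g,\psi)$ has $O(\log N+J\log Q)$ bits. Since $Y(i)\ge1/Q$, a tuple of value zero never hits.

**Lemma 1.** *For every fixed $I$ and $\ell$, the probability that $I$ hits the register at scale $\ell$ is within $6\epsilon$ of $1-\exp(-\lambda(I)2^{-\ell})$.*

*Proof.* Put $y_i=f_I(i)^\alpha2^{-\ell}$ and $\mu=\sum_iy_i$, and consider only indices with $y_i>0$. The function $g$ is injective on them except with probability $\epsilon/2$. Fix such a $g$. The events $\{Y(i)\le y_i\}$ are then $d$–wise independent for $d=12J$. Their probabilities $\pi_i$ are within $3/Q$ of $1-e^{-y_i}$.

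Suppose that $\mu\le J$, so that $\sum_i\pi_i\le2J$. The probability of the union lies between the inclusion–exclusion sums of orders $d-1$ and $d$. So does the value $1-\prod_i(1-\pi_i)$ for fully independent events. The two sums differ by at most $(2J)^d/d!\le\epsilon$. Moreover, $|\prod_i(1-\pi_i)-e^{-\mu}|\le3n/Q\le3\epsilon$. The total error is at most $5\epsilon$.

If $\mu>J$, decrease the $y_i$ until they sum to $J$. The previous case shows that the hit probability is at least $1-e^{-J}-5\epsilon\ge1-6\epsilon$. The same lower bound holds for $1-e^{-\mu}$. $\square$

We take the seeds of registers $1,2,\dots$ from a stationary random walk on the Margulis–Gabber–Galil expander [10] over the set of seeds, padded to even length. Each further register costs $O(1)$ bits. The expander Chernoff bound [13, 16] gives a constant $c_0\in(0,1]$ such that, for a set of seeds of density $p$, the fraction $p'$ of the first $k$ seeds lying in it satisfies
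$$\mathbb P\{|p'-p|>y\}\le2e^{-c_0y^2k}.\tag{3}$$

We also need Bernstein's inequality for sampling without replacement, which holds by [17, Theorem 4]. If a subset has density $p$ in a finite set, its density $p'$ in a uniform sample of size $k$ satisfies
$$\mathbb P\big\{|p'-p|>\sqrt{2py/k}+y/k\big\}\le2e^{-y}.\tag{4}$$

### 3.2 The Multilevel Estimator

Put
$$L:=\lceil c_0^{-1}\ln(1/\delta)\rceil,\qquad K_j:=\lceil L\epsilon^{-2}2^{-j/2}\rceil,\quad 0\le j\le J.$$
Let $G_0$ consist of the first $K_0$ registers. Independently of the seeds, choose $G_j$ uniformly among the subsets of $G_{j-1}$ of size $K_j$. These groups take $O(K_0)$ bits in all, each stored as a bitmap over its predecessor. Write $d_j(A):=|A\cap G_j|/K_j$.

Fix a window and a scale $\ell$. Let $X=X^\ell$ be the set of registers in $G_0$ that the window hits at that scale. We want to estimate
$$p_\ell:=1-\exp(-\lambda_s2^{-\ell}).$$
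The sketch will not know $X$. At each *level* $j$ it will know a subset $X_j\subseteq X\cap G_j$, intended to satisfy
$$d_j(X\setminus X_j)\le34\cdot2^{-j}.\tag{5}$$
Define
$$\hat p_\ell:=d_0(X_0)+\sum_{j=1}^J\big(d_j(X_j)-d_j(X_{j-1})\big),\qquad q_\ell:=d_J(X_J).$$

**Lemma 2.** *Suppose that each $X_j\subseteq X\cap G_j$ is determined by the seeds and $G_0,\dots,G_j$. Suppose also that, with probability $1-O(\delta)$, (5) holds for all $j$. Then, with probability $1-O(\delta)$,*
$$|\hat p_\ell-p_\ell|=O(\epsilon)\quad\text{and}\quad p_\ell-\tfrac1{50}\le q_\ell\le d_J(X^\ell)\le p_\ell+\tfrac1{50}.\tag{6}$$

*Proof.* Let $D_j=(X\cap G_j)\setminus X_j$. Since the groups are nested,
$$d_j(X_j)-d_j(X_{j-1})=d_j(D_{j-1})-d_j(D_j).$$
Hence
$$\hat p_\ell=d_0(X)-d_J(D_J)+\sum_{j=1}^J\big(d_j(D_{j-1})-d_{j-1}(D_{j-1})\big).\tag{7}$$

Condition on the seeds and on $G_0,\dots,G_{j-1}$. This fixes $D_{j-1}$, while $G_j$ is still a uniform sample of $G_{j-1}$. If (5) holds at level $j-1$, apply (4) with $y=jL$. Since $y/K_j\le j\epsilon^22^{j/2}$ and $\epsilon\le2^{-j}$, the $j$–th summand of (7) has absolute value at most
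$$\big(12\sqrt j\,2^{-j/4}+j2^{-j/2}\big)\epsilon,$$
except with probability $2e^{-jL}$. These errors sum to $O(\epsilon)$, and these probabilities sum to $O(\delta)$.

By (5), $d_J(D_J)\le34\epsilon$. By Lemma 1 and (3), $|d_0(X)-p_\ell|\le7\epsilon$ except with probability $2\delta$. This proves the first claim.

Finally, $G_J$ is a uniform sample of $G_0$. Thus (4) with $y=L$ gives $|d_J(X)-d_0(X)|=O(\epsilon^{3/4})$ except with probability $2\delta$. Since $q_\ell=d_J(X)-d_J(D_J)$ and $\epsilon$ is small, the second claim follows. $\square$

We call the scale $\ell$ *good* if (6) holds.

### 3.3 Tracking the Scale

In Sections 3.3–3.5 the stream has at most $T$ tuples, and $n=T$. A counter $a$, initially zero, decides which scales are kept. It uses one mark for each of the first $k=\lceil C\ln(T/\delta)\rceil$ registers, where $C$ is a large constant.

A new tuple marks the registers that it hits at scale $a$. While at least half of the registers are marked, we increase $a$, erase the marks, and mark the registers that the current tuple hits at the new scale. Let $a_u$ be the counter after tuple $u$. It never exceeds $\log_2(QM^\alpha)+1$.

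**Lemma 3.** *With probability at least $1-\delta$, every $u$ satisfies $\lambda([1,u])<2^{a_u+2}$, and also $\lambda([1,u])\ge2^{a_u-3}$ unless this mass is zero.*

*Proof.* We require the following for every interval $I$ of positions and every scale $\ell$:

* if $\lambda(I)\ge2^{\ell+1}$, then $I$ hits more than half of the $k$ registers;
* if $\lambda(I)\le2^{\ell-2}$, then $I$ hits fewer than half of them.

Intervals of mass zero hit nothing. For every other interval, monotonicity leaves only two scales to check. By Lemma 1, (3) and a union bound over at most $T^2$ intervals, both requirements hold with probability at least $1-\delta$.

The positions up to $u$ after which the counter equals $\ell$ form an interval. It hits fewer than half of the registers at scale $\ell$, so its mass is less than $2^{\ell+1}$. Summing over $\ell\le a_u$ gives the upper bound.

If $a_u\ge1$, some subinterval of $[1,u]$ hit at least half of the registers at scale $a_u-1$. Its mass exceeds $2^{a_u-3}$. If $a_u=0$, the lower bound holds because nonzero masses are at least $1$. $\square$

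### 3.4 Maintaining the Levels

Let $b:=\lceil\log_2R\rceil+3$. We keep a histogram $H_{\ell,j}$ for each pair with
$$0\le j\le J,\qquad a-b\le\ell\le a+j.\tag{8}$$
It holds an increasing list of positions, called *checkpoints*, and one pointer for each register in $G_j$. A register points to the latest checkpoint at or before its last hit at scale $\ell$. Its pointer is null if there is no such checkpoint. The registers pointing to a checkpoint form its *bucket*.

---
**Algorithm 1: Windowed Max–Stable Insertion**

**Input:** the tuple $(i,v)$ at position $u$.

1. Update the counter $a$ as in Section 3.3.
2. Discard the histograms that violate (8). Create an empty histogram for each new pair satisfying (8).
3. For each histogram $H_{\ell,j}$:
   1. Append the checkpoint $u$. Point to it all registers of $G_j$ that the tuple hits at scale $\ell$.
   2. If there are more than $2^{j-\max(\ell-a,0)}$ checkpoints, merge the two adjacent buckets of least total size, keeping the earlier checkpoint. Break ties by position.
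---

The cap on the number of checkpoints never decreases, so one merge is enough. The first checkpoint of a histogram is its creation time, and it is never removed.

For a query $s$ and a scale $\ell\in[a-b,a]$, let $X_j$ be the set of registers of $H_{\ell,j}$ that point to a checkpoint at or after $s$. For the analysis only, put $X_j=X\cap G_j$ at all other scales. In both cases $X_j\subseteq X\cap G_j$. The counter depends only on the seeds, so $X_j$ is determined by the seeds and $G_j$.

**Lemma 4.** *For each fixed query and each fixed integer $\ell$, with probability $1-O(\delta)$, (5) holds for all $j$.*

*Proof.* For $0\le h\le J$, take the longest prefix of the stream whose mass is less than $2^{\ell-h+2}$. Let $P_h$ be the set of registers that it hits at scale $\ell$. By Lemma 1, a register belongs to $P_h$ with probability at most $4\cdot2^{-h}+6\epsilon\le10\cdot2^{-h}$.

By (3), $d_0(P_h)\le11\cdot2^{-h}$ except with probability $2\delta^{4^{J-h}}$. Now apply (4) to the sample $G_j$ of $G_0$, with $y=K_j2^{-h}\ge L2^{J/2}$. This gives
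$$d_j(P_h)\le17\cdot2^{-h}\quad\text{for all }0\le h,j\le J.\tag{9}$$
The total failure probability is at most $2\sum_h\delta^{4^{J-h}}+2(J+1)^2\delta^{2^{J/2}}=O(\delta)$.

Assume (9) and the conclusion of Lemma 3. We may suppose that $\ell\in[a-b,a]$ at query time, since otherwise (5) is trivial.

Consider a merge in $H_{\ell,j}$ at time $u$, and let $h=\max(\ell-a_u,0)\le j$. At most $17\cdot2^{-h}K_j$ pointers are non–null. This is trivial for $h=0$. For $h>0$ it follows from (9), because $\lambda([1,u])<2^{\ell-h+2}$. There are at least $2^{j-h}$ adjacent pairs of buckets, and each register is counted in at most two of them. So the merged bucket has at most $34\cdot2^{-j}K_j$ registers. Until its next merge, this bucket can only lose registers.

Now let $u_1$ be the first checkpoint. If $s\ge u_1$, every register in $(X\cap G_j)\setminus X_j$ has its last hit at or after $s$ and its checkpoint before $s$. All such registers lie in the one bucket whose span contains both $s-1$ and $s$. A bucket spanning two positions was formed by a merge, so (5) holds.

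If $s<u_1$, these registers were last hit before $u_1$. The histogram did not exist at time $u_1-1$, and the counter never decreases. Hence $\ell>a_{u_1-1}+j$, and $\lambda([1,u_1-1])<2^{\ell-j+1}$. The registers therefore belong to $P_j$, and (9) gives (5). $\square$

### 3.5 Estimating the Norm of a Window

To answer a query, select the largest $\ell\in[a-b,a]$ with $q_\ell\ge1/4$. If there is none, select $\ell=a-b$. Clip $\hat p_\ell$ to $[0,0.99]$ and return
$$\hat\lambda_s:=-2^\ell\ln(1-\hat p_\ell).$$
We select with $q_\ell$ because it is bounded above by a quantity that is monotone in $\ell$. This avoids a union bound over all scales.

**Theorem 1.** *Let $\alpha>0$ and $R,T\ge2$. On streams of at most $T$ tuples with values in $\{0\}\cup[1,M]$, the sketch satisfies (2) for each fixed query. Its worst–case space, including its random bits, is bounded by (1). If $\lambda_s=0$, it always returns $0$.*

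*Proof.* If $\lambda_s=0$, all the sets $X_j$ are empty and the answer is $0$. Otherwise put $\nu=\max(\lambda_s,\lambda_1/R)$, and define the integer $m$ by
$$2^{m-3}<\nu\le2^{m-2}.$$
This integer is not random. By Lemmas 2–4, with probability $1-O(\delta)$, the nine scales $m-8,\dots,m$ are good and $\lambda_1/4<2^a\le8\lambda_1$. Assume this. Since $8R\le2^b<16R$,
$$\lambda_1/(64R)<2^{a-b}\le\lambda_1/R.$$
In particular, $a-b\le m-2$. Let $\ell$ be the selected scale.

First, $\ell<m$. Indeed, every $\ell'\ge m$ satisfies
$$q_{\ell'}\le d_J(X^{\ell'})\le d_J(X^m)\le1-e^{-1/4}+\tfrac1{50}<\tfrac14 .$$

Second, $\ell\ge m-8$. If $\nu=\lambda_1/R$, this follows from $2^{a-b}>\nu/64>2^{m-9}$. If $\nu=\lambda_s$, then $\lambda_s<2^{a+2}$ gives $a\ge m-4$. The scale $\ell'=\min(a,m-2)$ is therefore good and lies in $[a-b,a]$. It has $q_{\ell'}\ge1-e^{-1/2}-\frac1{50}>\frac14$, so $\ell\ge\ell'\ge m-4$.

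Third, $\lambda_s\le2^{\ell+2}$. Otherwise $\ell<a$, and the good scale $\ell+1$ would have $q_{\ell+1}>1/4$. This contradicts the selection rule.

Thus $\ell$ is good and $p_\ell\le1-e^{-4}<0.99$. The function $-\ln(1-p)$ is Lipschitz on $[0,0.99]$, so
$$|\hat\lambda_s-\lambda_s|=O(\epsilon2^\ell)=O(\epsilon\nu).$$

It remains to count bits. Level $j$ has $b+j+1$ histograms, and its pointers have $O(j+1)$ bits. All pointers together take
$$O\Big(\sum_j(b+j+1)(j+1)K_j\Big)=O(bK_0)$$
bits. Level $j$ has at most $(b+2)2^j$ checkpoints, so all checkpoints take $O(b\,\epsilon^{-1}\log T)$ bits. The walk, the groups and the counter take
$$O\big(\log N+J\log(T/\epsilon)+K_0+\log(T/\delta)+\log\log\Lambda\big)$$
bits. Since $K_0=O(\epsilon^{-2}\log(1/\delta))$ and $b=O(\log R)$, the total is bounded by (1). $\square$

**Corollary 1.** *Let $W\ge2$. On a stream of any length, the mass of the last $w\le W$ tuples, with $w$ given at query time, can be estimated with relative error $\epsilon$ and failure probability $\delta$ per query in*
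$$O\big((\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log W)\log\Lambda\big)\tag{10}$$
*bits.*

*Proof.* Take $R=\Lambda$ and $T=2W$. Start a new sketch every $W$ tuples, and discard it after $2W$ tuples. Two sketches are alive at a time, and one of them covers the window. A nonzero window mass is at least $1\ge\lambda_1/R$, so (2) is a relative error bound. Zero masses are reported exactly. $\square$

### 3.6 Windows of Signals in Arbitrary Order

Suppose now that each tuple carries the index $\sigma\in\{1,\dots,S\}$ of its signal $f_\sigma$, where $S\ge4$. There is no restriction on the order or the number of tuples. In this subsection a query $s$ asks for
$$\lambda_s:=\sum_i\max_{\sigma\ge s}f_\sigma(i)^\alpha .$$
Use $n=N$ in Section 3.1, drop the counter, and fix $a=b=\lceil\log_2\Lambda\rceil$. For each scale $0\le\ell\le a$ and each level $j$, we replace the histogram by a trie.

View the labels, in order, as leaves of a complete binary tree of depth $\beta=\lceil\log_2S\rceil$. Put $w=\lfloor2^{-j}K_j\rfloor\ge1$. Give each node of depth $h<\beta$ the capacity
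$$\lfloor(h+1)w/\beta\rfloor-\lfloor hw/\beta\rfloor .$$
These capacities sum to $w$ along any path from the root to a leaf. Leaves have unlimited capacity. A node is *full* when its load equals its capacity.

Each register of $G_j$ that has been hit at scale $\ell$ is assigned to a node whose subtree contains the largest label that has hit it. We keep all proper ancestors of occupied nodes full.

Suppose that a tuple with label $\sigma$ hits a register. If the register is assigned, and $\sigma$ does not exceed the last leaf below its node, the assignment remains valid. Otherwise $\sigma$ is its new largest label, and we move it to that leaf. Then, while some register has a proper ancestor that is not full, we move it to that ancestor. The total depth decreases at each step, so this restores the invariant.

Let $X_j$ consist of the registers whose nodes have only labels at least $s$ below them. Queries are answered as in Section 3.5.

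**Theorem 2.** *For labeled tuples in arbitrary order, with values in $\{0\}\cup[1,M]$, each fixed query is answered with relative error $\epsilon$ and failure probability $\delta$ in worst–case space*
$$O\big((\epsilon^{-2}\log(1/\delta)\log\log S+\epsilon^{-1}\log S)\log\Lambda\big).$$

*Proof.* A register in $(X\cap G_j)\setminus X_j$ sits at a proper ancestor of leaf $s$. There are at most $w$ such registers. Hence (5) always holds, and Lemma 2 applies.

If $\lambda_s=0$, the answer is exact. Otherwise $1\le\lambda_s\le2^a$, and we define $m$ from $\nu=\lambda_s$ as before. Then $a-b=0\le m-2$, and the argument for the case $\nu=\lambda_s$ in Theorem 1 applies unchanged.

We store the trie formed by the occupied nodes and their ancestors. If $w\ge\beta$, each of its internal nodes holds at least $w/(2\beta)$ registers. If $w<\beta$, any $\lceil\beta/w\rceil$ consecutive depths below $\beta$ include one of positive capacity. Each node of the trie is then within $\lceil\beta/w\rceil$ steps above an occupied node. In both cases the trie has $O(\beta K_j/w)=O(2^j\beta)$ nodes.

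Its shape takes two bits per node, and a pointer takes $O(j+\log\beta)$ bits. Summing over $j$ gives $O(\epsilon^{-1}\beta+K_0\log\beta)$ bits per scale, and there are $O(\log\Lambda)$ scales. The seeds and groups add $O(J\log(N/\epsilon)+K_0)$ bits, which is within the bound. $\square$

## 4 A Matching Lower Bound

We use the strong data processing inequality of Ahlswede and Gács [1]. Let $A$ be uniform on $\{0,1\}^n$, and obtain $A'$ by flipping each bit independently with probability $(1-\rho)/2$. If $\Pi\to A\to A'$ is a Markov chain, then
$$I(\Pi;A')\le\rho^2I(\Pi;A).\tag{11}$$

**Theorem 3.** *Let $\epsilon\le1/24$, $\delta\le1/3$ and $R\ge2$. Put $n=\lceil\epsilon^{-2}\ln(1/\delta)\rceil$ and $V=2n(\log_2R+2R/M^\alpha)$. If $N\ge V$ and $T\ge V^2$, then any one–pass algorithm satisfying (2) on all streams of at most $T$ tuples needs*
$$\Omega\big((\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log T)\log R\big)$$
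*bits, even if its random bits are not charged.*

*Proof.* Let $r=\lfloor\log_2R\rfloor$. For $1\le g\le r$, an *element of class $g$* is a run of $\lceil2^g/M^\alpha\rceil$ tuples on indices of its own, with equal values and total mass $2^g$. These values lie in $[1,M]$. Taking $2n$ elements of every class uses at most $V$ indices.

Suppose that the algorithm uses $B$ bits. In each construction, $\Pi$ denotes its state together with its random bits. Thus $\Pi$ carries at most $B$ bits of information about the input.

*The first term.* Name the elements $(g,k,z)$, where $k\le n$ and $z\in\{0,1\}$. Draw $A_1,\dots,A_r$ independently and uniformly from $\{0,1\}^n$. For $g=r,\dots,1$, insert the elements $(g,k,A_g(k))$ for all $k$. Let $\Pi$ be taken at this point.

Given a class $g$ and a string $A'$, append the elements $(g,k,A'(k))$, and query the window that starts where class $g$ first began. Its mass is
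$$\lambda_s=n(2^{g+1}-2)+2^g\,\mathrm{dist}(A_g,A')\le3n2^g,$$
where $\mathrm{dist}$ is Hamming distance. Also $\lambda_1/R\le3n$. By (2), we learn the distance to within $3\epsilon n$, with probability at least $1-\delta$.

Let $\rho=24\epsilon$. If $A'$ is the noisy copy of $A_g$ described above, the distance has mean $n/2-12\epsilon n$. If $A'$ is independent and uniform, its mean is $n/2$. By Hoeffding's inequality, a deviation of $3\epsilon n$ in a given direction has probability at most $e^{-18\epsilon^2n}\le\delta/3$.

Comparing the estimate with $n/2-6\epsilon n$ therefore distinguishes the joint law of $(\Pi,A')$ from the product of its marginals. Both error probabilities are at most $\delta'=4\delta/3\le4/9$. Data processing for relative entropy gives
$$I(\Pi;A')\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}=\Omega(\log(1/\delta)).$$
By (11) and the independence of the $A_g$,
$$B\ge\sum_gI(\Pi;A_g)=\Omega\big(r\epsilon^{-2}\log(1/\delta)\big).$$

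*The second term.* Take $n'=\lfloor1/(8\epsilon)\rfloor$ elements of every class, in decreasing order of class. Let $D$ be the largest power of two not exceeding $\sqrt T$. Give each element $e$ its own $D$ consecutive slots, each as long as $e$. Place $e$ in an independent uniform slot $U_e\in\{0,\dots,D-1\}$, and fill its other slots with tuples of value zero. The stream has at most $DV\le T$ tuples. Let $\Pi$ be taken at its end.

For $e$ of class $g$, consider the window starting at its slot $z$. The mass is a known quantity plus $2^g\mathbf 1\{U_e\ge z\}$. Both this mass and $\lambda_1/R$ are at most $n'2^{g+1}$. The error allowed in (2) is thus at most $2^g/4$, so the query decides whether $U_e\ge z$ with probability at least $2/3$.

Given the more significant bits of $U_e$, its next bit is the answer to one such comparison. Fano's inequality and the chain rule give $I(\Pi;U_e)=\Omega(\log D)$. Summing over the independent $U_e$ yields $B=\Omega(r\epsilon^{-1}\log T)$.

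The larger of the two bounds is at least half their sum. $\square$

**Corollary 2.** *Suppose that $\epsilon\le1/24$, that $W\ge N$ with $N$ sufficiently large, and that $\epsilon^{-2}\ln(1/\delta)\log_2(2M^\alpha)\le N^{1/5}$. Then (10) is optimal up to a constant factor, even if every query has window length exactly $W$.*

*Proof.* Take $T=W$ and $R=M^\alpha N^{1/4}$. Then $V=O(N^{9/20})\le\sqrt N$ and $\log R\ge\frac14\log\Lambda$, so Theorem 3 applies. Each query in its proof becomes a query of length exactly $W$ after appending tuples of value zero. $\square$

For ordinary distinct counting, replace the zero tuples by one extra item of value $1$, and append this item before each query. Every queried mass grows by exactly $1$, and the upper bounds on the masses remain valid.

Positions can also serve as labels. Hence, under the conditions of Corollary 2 with $S$ in place of $W$, Theorem 2 is optimal up to the factor $\log\log S$.

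## 5 Implementation Issues

The sketch needs no random oracle. An insertion replays the expander walk and holds one seed at a time. Histograms and tries can be rewritten one at a time, so the working space is of the same order as the stored sketch.

Each $v^\alpha$ may first be rounded down to relative precision $\epsilon$. It then takes $O(\log(1/\epsilon)+\log\log\Lambda)$ bits, and every mass changes by a factor between $1-\epsilon$ and $1$. We regard this conversion as part of reading the tuple.

Insertions and queries take time polynomial in the sketch size and $\log\Lambda$. We claim no improvement in time, and we have not optimized the constants. Unlike the sketch of [22], this one has no merge operation. Its guarantee is per query, so $q$ queries fixed in advance are handled by replacing $\delta$ with $\delta/q$.

## 6 Conclusion

The norm estimate of [22] extends from the whole stream to a window chosen at query time. In the parameter range of Theorem 3, each factor of two in the range of window masses costs $\Theta(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log T)$ bits. The saving over earlier window algorithms comes from spending, on average, a constant number of bits per register and scale on the time of its last hit. Whether the factor $\log\log S$ is needed for out–of–order signals remains open.

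## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *Proc. of RANDOM*, 2002.

[3] J. Błasiok. Optimal streaming and tracking distinct elements with high probability. *ACM Transactions on Algorithms*, 16, 2020. arXiv:1804.01642.

[4] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, and S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. In *Proc. of APPROX*, 2018.

[5] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *Proc. of FOCS*, 2007.

[6] E. Cohen. HyperLogLog hyper extended: Sketches for concave sublinear frequency statistics. In *Proc. of KDD*, 2017. arXiv:1607.06517.

[7] G. Cormode and S. Muthukrishnan. Estimating dominance norms of multiple data streams. In *Proc. of ESA*, 2003.

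[8] G. Cormode, S. Tirthapura, and B. Xu. Time-decaying sketches for robust aggregation of sensor data. *SIAM Journal on Computing*, 39(4), 2009.

[9] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.

[10] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.

[11] P. B. Gibbons and S. Tirthapura. Distributed streams algorithms for sliding windows. In *Proc. of SPAA*, 2002.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[13] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing*, 27(4):1203–1220, 1998.

[14] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. In *Proc. of FOCS*, 2024.

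[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *Proc. of STOC*, 2019.

[16] A. Healy. Randomness-efficient sampling within NC¹. *Computational Complexity*, 17(1):3–37, 2008.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[18] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

[19] E. Karayel. An embarrassingly parallel optimal-space cardinality estimation algorithm. In *Proc. of RANDOM*, 2023. arXiv:2307.00985.

[20] A. Pavan and S. Tirthapura. Range-efficient counting of distinct elements in a massive data stream. *SIAM Journal on Computing*, 37(2):359–379, 2007.

[21] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. In *Proc. of SenSys*, 2004.

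[22] S. A. Stoev, M. Hadjieleftheriou, G. Kollios, and M. S. Taqqu. Norm, point, and distance estimation over multiple signals using max–stable distributions. In *Proc. of ICDE*, 2007.

[23] D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. In *Proc. of FOCS*, 2021.
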